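# A short proof of a corrected limit theorem for minimax solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the main theorem of Meitz and Shapiro (2025), which approximates the solution of a sample minimax problem by the solution of a quadratic program. A one-dimensional example shows that the theorem is false as stated, because the constraints of the program lack a random term of leading order. We restore this term and prove the corrected theorem under the same assumptions. The proof rests on an exact identity that expresses the sample solution through a projection onto a fixed cone. It uses no sensitivity theory, implicit function theorem, or delta method. We also correct the asymptotic covariance and determine when the original statement holds.

**MSC2020 subject classifications:** Primary 62F12; secondary 90C47.

## 1 Introduction

The classical theory of minimax problems is developed in Danskin (1967) and Dem'yanov and Malozemov (1974). Statistical questions arise when the objective is an expectation that has to be estimated. Shapiro (2008) studies the estimated optimal value, while Biau, Cadre, Sangnier and Tanielian (2020) and Meitz (2024) study estimated solutions, with generative adversarial networks in view.

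Let $\Gamma\subset\mathbb R^n$ and $\Xi\subset\mathbb R^m$ be nonempty and compact, let $F$ be continuous, and let $X_1,X_2,\ldots$ be independent copies of a random vector $X$. The population and sample problems are

$$\min_{\gamma\in\Gamma}\max_{\xi\in\Xi}f(\gamma,\xi),\qquad f(\gamma,\xi):=\mathbb E[F(X,\gamma,\xi)],\tag{1.1}$$

$$\min_{\gamma\in\Gamma}\max_{\xi\in\Xi}\hat f_N(\gamma,\xi),\qquad \hat f_N(\gamma,\xi):=N^{-1}\sum_{j=1}^NF(X_j,\gamma,\xi).\tag{1.2}$$

Write $\hat\vartheta_N$ for the optimal value of (1.2) and $\hat\gamma_N$ for any measurable choice of its solution. We study $\hat\gamma_N$ when (1.1) has a single solution $\gamma^*$, at which the inner maximum is attained at $k$ points.

The closest earlier work is Meitz and Shapiro (2025), cited below as MS. In our notation, their main result (Theorem 3.1) asserts that

$$\hat\gamma_N-\gamma^*=\pi(Y_N)+o_p(N^{-1/2}).\tag{1.3}$$

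Here $Y_N$ is the sampling error in the gradient of the Lagrangian, $H$ is the Hessian of the Lagrangian, and $\pi(y)$ minimizes $y^\top\eta+\frac12\eta^\top H\eta$ over the critical cone.

**Statement (1.3) is false under the assumptions of MS**, as Example 3.1 shows, so it cannot be proved as it stands. Under the same assumptions, we prove that

$$\hat\gamma_N-\gamma^*=D_N+\pi(Y_N+HD_N)+o_p(N^{-1/2}).\tag{1.4}$$

Sampling changes the heights of the $k$ inner maxima and so moves the set on which they tie. The explicit sample mean $D_N$ measures this movement. Expansion (1.4) yields (1.3) in every case in which (1.3) is true, including $k=1$.

The argument in MS passes through a uniform quadratic growth condition, separate rate bounds for three estimators, a comparison with an auxiliary minimax problem, a directional differentiability theorem from Bonnans and Shapiro (2000), and the delta method. We know of no later proof or correction.

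An alternative route is to reduce (1.2) to a smooth nonlinear program and apply general theory. One can use the strong regularity of its optimality system (Robinson, 1980) with limit theorems for generalized equations (King and Rockafellar, 1993; Shapiro, 1993). Related results are in Jittorntrum (1984), Shapiro (1985, 1989) and Dupačová (1988). Quadratic programs with perturbed constraints are familiar from this literature, and we do not claim that the form of (1.4) is new.

Our proof needs neither set of tools. After an explicit translation, the sample solution satisfies the optimality conditions defining $\pi$ exactly; see (2.14). Since $\pi$ is Lipschitz, one Taylor expansion then gives the rate and the limit together. Three ideas are borrowed:

- Splitting the inner maximum into $k$ branches is the reduction method (Hettich and Kortanek, 1993), which MS also use.
- Reading nonlinear optimality conditions as linearized ones with perturbed data goes back to Robinson (1980).
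- Absorbing the remainder to obtain the rate is standard for estimating equations (van der Vaart, 1998, Section 5.3).

Section 2 contains the complete proof. Section 3 gives the counterexamples and determines when (1.3) holds. Section 4 concludes.

Norms are Euclidean, and $\rightsquigarrow$ stands for convergence in distribution. Derivatives of $F$, $f$ and $\hat f_N$ without a subscript are taken in $(\gamma,\xi)$. For $t_N\ge0$, we write $a_N=o(t_N)$ if $\|a_N\|\le\delta_Nt_N$ for all large $N$ and some $\delta_N\to0$.

## 2 Asymptotics of the sample solutions

We introduce the assumptions as they are needed. Assumption 2.1 is the basic Assumption 2.1 of MS, which supplies the second moments for the central limit theorem. Assumptions 2.2–2.5 are their Assumptions 3.1–3.4.

### 2.1 Preliminaries

**Assumption 2.1.** The expectation $f$ is finite. For some square integrable $\psi(X)$, almost surely,
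$$|F(X,\gamma,\xi)-F(X,\gamma',\xi')|\le\psi(X)\bigl(\|\gamma-\gamma'\|+\|\xi-\xi'\|\bigr)\quad\text{on }\Gamma\times\Xi.$$

**Assumption 2.2.** Problem (1.1) has exactly one solution $\gamma^*$, and $f(\gamma^*,\cdot)$ has finitely many maximizers $\xi_1^*,\ldots,\xi_k^*$. Each $z_i:=(\gamma^*,\xi_i^*)$ lies in the interior of $\Gamma\times\Xi$.

**Assumption 2.3.** Almost surely $F(X,\cdot,\cdot)$ is of class $C^2$, with Hessian bounded on $\Gamma\times\Xi$ by an integrable random variable. Each $\mathbb E[\nabla^2_{\xi\xi}F(X,z_i)]$ is invertible.

Assumption 2.1 bounds $|F|$ by an integrable variable. It also bounds $\|\nabla_\gamma F\|$ and $\|\nabla_\xi F\|$ by $\psi(X)$ at interior $\gamma$ and interior $\xi$, respectively. We may therefore differentiate twice under the expectation at interior points.

By the uniform law of large numbers (Jennrich, 1969), sample means of a continuous random function on a compact set converge uniformly almost surely if the function has an integrable bound. Hence, with probability one,

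$$\begin{gathered}\hat f_N\to f\ \text{ uniformly on }\Gamma\times\Xi,\\ \nabla\hat f_N\to\nabla f,\quad\nabla^2\hat f_N\to\nabla^2f\ \text{ uniformly on a ball around each }z_i.\end{gathered}\tag{2.1}$$

Fix an outcome for which (2.1) holds and every $\hat f_N$ is $C^2$. Until the central limit theorem is applied, the argument is deterministic. It uses three textbook facts.

**(a)** If continuous functions on a compact set converge uniformly, every limit point of a sequence of their maximizers maximizes the limit function. The same holds for minimizers.

**(b)** (Danskin, 1967.) Let $\phi$ and $\nabla_\gamma\phi$ be continuous on $U\times K$, with $U$ open and $K$ compact. If $\gamma_0\in U$ and $\phi(\gamma_0,\cdot)$ has a unique maximizer $\xi_0$ on $K$, then $\max_{\xi\in K}\phi(\cdot,\xi)$ is differentiable at $\gamma_0$ with gradient $\nabla_\gamma\phi(\gamma_0,\xi_0)$.

**(c)** Let $\gamma_0$ be an unconstrained local minimizer of $\max_{i\le k}\phi_i$, with each $\phi_i$ differentiable at $\gamma_0$. Then $\sum_i\lambda_i\nabla\phi_i(\gamma_0)=0$ for some probability vector $\lambda$ supported on the indices attaining the maximum. (Otherwise, minus the shortest vector in the convex hull of those gradients is a descent direction.)

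Applying (a) to the outer problem gives $\hat\gamma_N\to\gamma^*$. Choose disjoint compact neighborhoods $\Xi_i^*\subset\Xi$ of the points $\xi_i^*$, and define the branches
$$\varphi_i(\gamma):=\max_{\xi\in\Xi_i^*}f(\gamma,\xi),\qquad\hat\varphi_{iN}(\gamma):=\max_{\xi\in\Xi_i^*}\hat f_N(\gamma,\xi).$$
For all $\gamma$ in a fixed neighborhood of $\gamma^*$ and all large $N$,

$$\max_{\xi\in\Xi}\hat f_N(\gamma,\xi)=\max_i\hat\varphi_{iN}(\gamma),\qquad\max_{\xi\in\Xi}f(\gamma,\xi)=\max_i\varphi_i(\gamma).\tag{2.2}$$

Indeed, if the first identity failed, there would be $\gamma_j\to\gamma^*$ and $N_j\to\infty$ such that $\hat f_{N_j}(\gamma_j,\cdot)$ has a maximizer outside $\bigcup_i\Xi_i^*$. This contradicts (a). The second identity follows in the same way.

### 2.2 Linear approximation of the branches

Since $\xi_i^*$ is an interior maximizer, $\nabla_\xi f(z_i)=0$ and the invertible matrix $\nabla^2_{\xi\xi}f(z_i)$ is negative definite. With all derivatives evaluated at $z_i$, put
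$$\begin{aligned}g_i&:=\nabla_\gamma f,&H_i&:=\nabla^2_{\gamma\gamma}f-\nabla^2_{\gamma\xi}f\,(\nabla^2_{\xi\xi}f)^{-1}\nabla^2_{\xi\gamma}f,\\ e_{iN}&:=\nabla\hat f_N-\nabla f,\qquad&P_i&:=\bigl[\,I_n,\ -\nabla^2_{\gamma\xi}f\,(\nabla^2_{\xi\xi}f)^{-1}\bigr].\end{aligned}$$
The matrix $P_i$ eliminates the variable $\xi$, in the sense that $P_i\nabla^2f(z_i)=[H_i,\,0]$.

**Lemma 2.1.** *Under Assumptions 2.1–2.3, let $\gamma_N=\gamma^*+h_N$ with $h_N\to0$, and let $t_N\ge\|h_N\|+\|e_{iN}\|$. For large $N$, the function $\hat\varphi_{iN}$ is differentiable at $\gamma_N$, and*

$$\hat\varphi_{iN}(\gamma_N)=\hat f_N(z_i)+g_i^\top h_N+o(t_N),\tag{2.3}$$

$$\nabla\hat\varphi_{iN}(\gamma_N)=g_i+P_ie_{iN}+H_ih_N+o(t_N).\tag{2.4}$$

*Proof.* By (a), all maximizers of $\hat f_N(\gamma_N,\cdot)$ on $\Xi_i^*$ tend to $\xi_i^*$. By (2.1), for large $N$ this function is strictly concave on a fixed small ball around $\xi_i^*$. Its maximizer $\xi_i^*+d_N$ is therefore unique and interior. Now (b) gives the differentiability and the first equality in
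$$\begin{pmatrix}\nabla\hat\varphi_{iN}(\gamma_N)\\0\end{pmatrix}=\nabla\hat f_N(\gamma_N,\xi_i^*+d_N)=\begin{pmatrix}g_i\\0\end{pmatrix}+e_{iN}+\nabla^2f(z_i)\begin{pmatrix}h_N\\d_N\end{pmatrix}+o(\|h_N\|+\|d_N\|).$$
The second equality holds because $\nabla^2\hat f_N=\nabla^2f(z_i)+o(1)$ uniformly on the segment from $z_i$ to $z_i+(h_N,d_N)$.

The last $m$ rows give $\|d_N\|\le O(t_N)+o(\|d_N\|)$, so $d_N=O(t_N)$. Multiplying the display by $P_i$ yields (2.4). On the same segment $\nabla\hat f_N=(g_i,0)+o(1)$ uniformly, and integrating along it yields (2.3). ∎

The constant sequence $\hat f_N=f$ also satisfies (2.1). Applied to it with arbitrary $h_N\to0$, the lemma shows that $\nabla\varphi_i(\gamma^*)=g_i$ and $\nabla^2\varphi_i(\gamma^*)=H_i$. Applied to the sample with $h_N=0$, it shows that the gradient errors used in MS are defined for large $N$ and satisfy

$$Z_{iN}:=\nabla\hat\varphi_{iN}(\gamma^*)-\nabla\varphi_i(\gamma^*)=P_ie_{iN}+o(\|e_{iN}\|).\tag{2.5}$$

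We set $Z_{iN}:=0$ when the derivative does not exist.

### 2.3 Optimality conditions and the critical cone

By (2.2) and (c), there is a probability vector $\lambda^*$ such that

$$\sum_{i=1}^k\lambda_i^*g_i=0.\tag{2.6}$$

**Assumption 2.4.** The matrix $A:=[g_1-g_k,\ldots,g_{k-1}-g_k]$ has full column rank.

This makes $\lambda^*$ the only probability vector satisfying (2.6). It also allows us to define a linear map $M:\mathbb R^k\to\mathbb R^n$ by
$$Mw:=-A(A^\top A)^{-1}(w_1-w_k,\ldots,w_{k-1}-w_k)^\top,$$
with $M:=0$ if $k=1$. Since $(g_i-g_k)^\top Mw=w_k-w_i$, the $k$ affine functions $\eta\mapsto w_i+g_i^\top\eta$ tie at $\eta=Mw$. Averaging with the weights $\lambda^*$ identifies their common value:

$$w_i+g_i^\top Mw=\sum_{j=1}^k\lambda_j^*w_j,\qquad i=1,\ldots,k.\tag{2.7}$$

Let $\mathcal I_+:=\{i:\lambda_i^*>0\}$, $\mathcal I_0:=\{i:\lambda_i^*=0\}$ and $H:=\sum_i\lambda_i^*H_i$. Define the critical cone $\mathcal C$ and the subspace $\mathcal L$ by
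$$\mathcal C:=\{\eta:g_i^\top\eta\le0\text{ for all }i\},\qquad\mathcal L:=\{\eta:g_i^\top\eta=0\text{ for all }i\in\mathcal I_+\}.$$
By (2.6), $\mathcal C\subset\mathcal L$.

**Assumption 2.5.** Every nonzero $\eta\in\mathcal L$ satisfies $\eta^\top H\eta>0$.

The next lemma is the usual nonexpansiveness of a projection onto a convex set, for the inner product that $H$ defines on $\mathcal L$.

**Lemma 2.2.** *Under Assumptions 2.1–2.5, for each $y\in\mathbb R^n$ the function $y^\top\eta+\frac12\eta^\top H\eta$ has a unique minimizer $\pi(y)$ on $\mathcal C$. A point $u\in\mathcal C$ equals $\pi(y)$ if and only if*

$$(y+Hu)^\top(v-u)\ge0\quad\text{for all }v\in\mathcal C.\tag{2.8}$$

*The map $\pi$ is positively homogeneous and Lipschitz.*

*Proof.* Choose $c>0$ with $\eta^\top H\eta\ge c\|\eta\|^2$ on $\mathcal L$. The objective is strongly convex on the closed convex set $\mathcal C\subset\mathcal L$. It therefore has a unique minimizer, characterized by the first-order condition (2.8). Homogeneity holds because $\mathcal C$ is a cone.

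For $u=\pi(y)$ and $u'=\pi(y')$, add the two inequalities (2.8), taken with $v=u'$ and $v=u$ respectively. This gives
$$c\|u-u'\|^2\le(u-u')^\top H(u-u')\le(y'-y)^\top(u-u'),$$
so $\|u-u'\|\le c^{-1}\|y-y'\|$. ∎

### 2.4 Expansion and limiting distribution

Define
$$Y_N:=\sum_i\lambda_i^*Z_{iN},\qquad D_N:=M\bigl(\hat f_N(z_i)\bigr)_{i=1}^k,\qquad\varepsilon_N:=\|D_N\|+\sum_i\|e_{iN}\|.$$
Thus $\pi(Y_N)$ is the vector denoted $\tilde\eta(Z_N)$ in MS. The counterparts of $Y_N$ and $D_N$ for a single observation are

$$S(X):=\sum_i\lambda_i^*P_i\nabla F(X,z_i),\qquad D(X):=M\bigl(F(X,z_i)\bigr)_{i=1}^k.\tag{2.9}$$

Both have mean zero, by (2.6) and the equalities $f(z_1)=\cdots=f(z_k)$. Both are square integrable by Assumption 2.1, as they involve only gradients and differences of $F$.

**Theorem 2.1.** *Under Assumptions 2.1–2.5, with probability one,*

$$\hat\gamma_N-\gamma^*=D_N+\pi(Y_N+HD_N)+o(\varepsilon_N).\tag{2.10}$$

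*The remainder is $o_p(N^{-1/2})$, and*

$$N^{1/2}(\hat\gamma_N-\gamma^*)\rightsquigarrow\mathfrak D+\pi(\mathfrak Y+H\mathfrak D),\tag{2.11}$$

*where $(\mathfrak Y,\mathfrak D)$ is centered Gaussian with the covariance matrix of $(S(X),D(X))$.*

*Proof.* Put $h_N:=\hat\gamma_N-\gamma^*$ and $t_N:=\|h_N\|+\varepsilon_N$. Both tend to zero. We take $N$ large throughout.

*Step 1: multipliers.* By (2.2), Lemma 2.1 and (c), there is a probability vector $\lambda_N$ with

$$\sum_i\lambda_{iN}\nabla\hat\varphi_{iN}(\hat\gamma_N)=0,\qquad\hat\varphi_{iN}(\hat\gamma_N)=\hat\vartheta_N\ \text{ whenever }\lambda_{iN}>0.\tag{2.12}$$

The gradients here tend to $g_i$ by (2.4). Every limit point of $\lambda_N$ thus satisfies (2.6), so $\lambda_N\to\lambda^*$. In particular, $\hat\varphi_{iN}(\hat\gamma_N)=\hat\vartheta_N$ for all $i\in\mathcal I_+$.

*Step 2: an exact identity.* Define
$$w_{iN}:=\hat\varphi_{iN}(\hat\gamma_N)-g_i^\top h_N,\qquad u_N:=h_N-Mw_N,\qquad q_N:=\sum_i\lambda_{iN}g_i.$$
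Step 1 and (2.6) give $\sum_j\lambda_j^*w_{jN}=\hat\vartheta_N$. Hence, by (2.7),

$$g_i^\top u_N=\hat\varphi_{iN}(\hat\gamma_N)-\hat\vartheta_N,\qquad i=1,\ldots,k.\tag{2.13}$$

The right side is nonpositive, and it vanishes when $\lambda_{iN}>0$. Therefore $u_N\in\mathcal C$ and $q_N^\top u_N=0$. Also $q_N^\top v\le0$ for all $v\in\mathcal C$, by the definition of $\mathcal C$. So (2.8) holds with $u=u_N$ and $y=-q_N-Hu_N$, which means that

$$h_N=Mw_N+\pi(-q_N-Hu_N).\tag{2.14}$$

*Step 3: linearization.* By (2.3), $Mw_N=D_N+o(t_N)$. Substituting (2.4) and (2.5) in (2.12), and using $\lambda_N\to\lambda^*$, we get
$$0=q_N+Y_N+Hh_N+o(t_N).$$
Since $h_N-u_N=Mw_N$, it follows that $-q_N-Hu_N=Y_N+HD_N+o(t_N)$. As $\pi$ is Lipschitz, (2.14) becomes
$$h_N=D_N+\pi(Y_N+HD_N)+o(t_N).$$
The first two terms on the right are $O(\varepsilon_N)$, by (2.5) and $\pi(0)=0$. Thus $t_N\le O(\varepsilon_N)+o(t_N)$, so $t_N=O(\varepsilon_N)$. This proves (2.10).

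*Step 4: the limit.* The vectors $D_N$ and $e_{iN}$ are sample means of centered, square integrable variables. Hence $\varepsilon_N=O_p(N^{-1/2})$, and any term that is almost surely $o(\varepsilon_N)$ is $o_p(N^{-1/2})$. This applies to the remainders in (2.10) and (2.5). In particular,
$$(Y_N,D_N)=N^{-1}\sum_{j=1}^N\bigl(S(X_j),D(X_j)\bigr)+o_p(N^{-1/2}).$$
The central limit theorem gives $N^{1/2}(Y_N,D_N)\rightsquigarrow(\mathfrak Y,\mathfrak D)$. Since $\pi$ is continuous and positively homogeneous, (2.11) follows. ∎

To write the result in the form used by MS, put $W_{iN}:=\hat f_N(z_i)-\sum_j\lambda_j^*\hat f_N(z_j)$ and consider the program

$$\begin{aligned}\min_{\eta\in\mathbb R^n}\quad&\eta^\top Y_N+\tfrac12\eta^\top H\eta\\ \text{s.t.}\quad&W_{iN}+\eta^\top\nabla\varphi_i(\gamma^*)=0,\quad i\in\mathcal I_+,\\&W_{iN}+\eta^\top\nabla\varphi_i(\gamma^*)\le0,\quad i\in\mathcal I_0.\end{aligned}\tag{2.15}$$

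By (2.7), $g_i^\top D_N=-W_{iN}$, so the feasible set is $D_N+\mathcal C$. Substituting $\eta=D_N+u$ shows that the unique solution is $D_N+\pi(Y_N+HD_N)$. The program in Theorem 3.1 of MS is (2.15) with the terms $W_{iN}$ omitted.

Under strict complementarity, meaning $\mathcal I_0=\emptyset$, the limit is normal. In that case $\mathcal C=\mathcal L$ and $\pi(y)=-Qy$, where $Q:=B(B^\top HB)^{-1}B^\top$ and the columns of $B$ form a basis of $\mathcal L$ (with $Q:=0$ if $\mathcal L=\{0\}$). The limiting covariance is
$$\operatorname{Cov}\bigl[(I_n-QH)D(X)-QS(X)\bigr].$$
It equals $H^{-1}\operatorname{Cov}[S(X)]H^{-1}$ when $k=1$, and $\operatorname{Cov}[D(X)]$ when $k=n+1$.

**Remark 2.1.** The proof also covers maximizers $\xi_i^*$ that are isolated points of $\Xi$, a variant mentioned in Remark 3.1 of MS. For such $i$, take $\Xi_i^*=\{\xi_i^*\}$, differentiate in $\gamma$ only, and set $P_i=I_n$ and $H_i=\nabla^2_{\gamma\gamma}f(z_i)$. Lemma 2.1 is then Taylor's formula, and the rest is unchanged.

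## 3 Comparison with the original statement

### 3.1 Two counterexamples

In both examples $\Gamma=[-1,1]$, $\Xi=[-2,2]$, and $X=\pm1$ with equal probabilities. The function $F$ is a polynomial, so all smoothness and integrability requirements hold. We write $\bar X_N$ for the sample mean.

**Example 3.1.** Let $F(X,\gamma,\xi)=\xi(\gamma-X)-(\xi^2-1)^2$. The population objective
$$\varphi(\gamma):=\max_{\xi\in\Xi}\{\xi\gamma-(\xi^2-1)^2\}$$
satisfies $\varphi(0)=0$ and $\varphi(\gamma)\ge|\gamma|$ for all real $\gamma$. So $\gamma^*=0$ is the unique solution, and the inner maximizers are $\xi_1^*=1$ and $\xi_2^*=-1$. Direct calculation gives
$$\nabla^2_{\xi\xi}f(z_i)=-8,\quad g_1=1,\quad g_2=-1,\quad\lambda^*=(\tfrac12,\tfrac12),\quad H=\tfrac18,\quad\mathcal C=\mathcal L=\{0\}.$$
Assumptions 2.1–2.5 all hold. Since $\pi\equiv0$, statement (1.3) says that $N^{1/2}\hat\gamma_N\to0$ in probability. However, the sample objective is $\varphi(\gamma-\bar X_N)$, so
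$$\hat\gamma_N=\bar X_N\qquad\text{and}\qquad N^{1/2}\hat\gamma_N\rightsquigarrow\mathcal N(0,1).$$
Here $D_N=\bar X_N$, and (2.10) holds with no remainder. The example also contradicts Remark 3.2 of MS, according to which $\hat\gamma_N=\gamma^*$ for all large $N$.

The error enters in the proofs of Lemma 3.3 and Proposition 3.1 of MS. There the Lipschitz constant of a difference of two maxima is bounded by the Lipschitz constants of the differences of their branches. No such bound holds. For $a\ne0$, the branches of $|\gamma-a|$ and $|\gamma|$ differ by constants, yet $|\gamma-a|-|\gamma|$ has Lipschitz constant $2$.

A second, independent correction concerns the covariance, and it matters even when $k=1$.

**Example 3.2.** Let $F(X,\gamma,\xi)=\xi(\gamma-X)-\xi^2/2$. The population and sample objectives are $\gamma^2/2$ and $(\gamma-\bar X_N)^2/2$. All assumptions hold with $k=1$, $z_1=(0,0)$ and $H=1$. Again $\hat\gamma_N=\bar X_N$, so the limiting variance is $1$.

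The formula in MS gives $H^{-1}\operatorname{Var}[\nabla_\gamma F(X,z_1)]H^{-1}=0$. The reason is that their Lemma 3.1(iii) keeps only the $\gamma$-part of $e_{iN}$ in (2.5), and so drops the effect of estimating the inner maximizer. Formula (2.9) gives $S(X)=-X$ and the correct variance.

### 3.2 Validity of the original expansion

**Corollary 3.1.** *Under Assumptions 2.1–2.5, expansion (1.3) holds if and only if*

$$\mathfrak D+\pi(\mathfrak Y+H\mathfrak D)=\pi(\mathfrak Y)\quad\text{almost surely.}\tag{3.1}$$

*A sufficient condition, automatic when $k=1$, is*

$$F(X,z_1)=\cdots=F(X,z_k)\quad\text{almost surely.}\tag{3.2}$$

*Under strict complementarity, (3.2) is also necessary.*

*Proof.* By (2.10) and Step 4 above,
$$N^{1/2}\bigl(\hat\gamma_N-\gamma^*-\pi(Y_N)\bigr)\rightsquigarrow\mathfrak D+\pi(\mathfrak Y+H\mathfrak D)-\pi(\mathfrak Y).$$
This proves the first claim. By the definition of $M$, condition (3.2) is equivalent to $D(X)=0$ almost surely, and hence to $\mathfrak D=0$ almost surely. It therefore implies (3.1).

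Conversely, (3.1) places $\mathfrak D$ in $\mathcal L$. Under strict complementarity, $\mathcal L$ is orthogonal to every $g_i$, whereas $\mathfrak D$ lies in their span. So $\mathfrak D=0$ almost surely. ∎

## 4 Conclusion

Under the assumptions of Meitz and Shapiro (2025), the error of the sample minimax solution is, to first order, the solution of the quadratic program (2.15). The constraints of this program must include the sampling errors in the heights of the inner maxima. A translation turns the program into a projection onto a fixed cone. The sample solution satisfies a projection identity of the same form exactly, so Taylor's formula and the Lipschitz property of the projection give the expansion almost surely. The ordinary central limit theorem then gives the limiting distribution.
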